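# Latent Distribution Processes: Sharp Existence Theory and Application to Volatility Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time series can be specified through the law of each observation given the past. It can also be specified, as in the conjugate processes of Horta and Ziegelmann, through a stationary sequence of random distributions from which the observations are drawn independently. We ask when a model of the first kind is also of the second kind, with distributions other than point masses. If the transition kernel has summable variations, the latent distributions can be taken equivalent to the marginal law. For every non-summable rate, we construct a nearly independent chain which admits point masses only. A noise level bounded away from zero is guaranteed exactly by the exponential rates. As an application, we show that Gaussian GARCH processes are conjugate processes with positive latent densities.

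## 1. Introduction

Serial dependence is usually modelled in one of two ways, which Cox [7] called observation-driven and parameter-driven. The first prescribes the law of the next observation given the earlier ones. The second postulates a hidden process, given which the observations are independent. Horta and Ziegelmann [10] formulate the second approach without a parametric family. Their hidden process is a stationary sequence $(\xi_t)$ of random probability measures, and $\xi_t$ is the conditional marginal law of the observations made during cycle $t$. If their model is cyclic-independent and one observation $X_t$ is kept from each cycle, then

$$\mathbb P[X_{t_1}\in B_1,\dots,X_{t_n}\in B_n\mid \Xi]=\xi_{t_1}(B_1)\cdots\xi_{t_n}(B_n)\tag{1}$$

for distinct $t_1,\dots,t_n$, where $\Xi$ is the $\sigma$-field generated by all the $\xi_t$.

In [10] this model is offered as an alternative to conditioning on the past, and the authors remark that it may be hard to relate to GARCH. We ask how different the two approaches really are: *which sequences specified through their past satisfy (1)?* The choice $\xi_t=\delta_{X_t}$ always works, so the question is whether there is another. The obvious candidate, the law of $X_t$ given its past, fails in general, because (1) also conditions on the later $\xi$'s. In a GARCH(1,1) model, for instance, two consecutive conditional variances reveal $X_t^2$.

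Let $v_n$ bound the influence on the next observation of everything more than $n$ steps back. We answer the question for every such rate.

| Rate $v_n$ | What every chain admits | What can go wrong |
|---|---|---|
| exponential | $\xi_t\ge\epsilon\,\mathbb E\xi_0$ for a constant $\epsilon>0$ | |
| summable, not exponential | $\xi_t$ equivalent to $\mathbb E\xi_0$ | no such $\epsilon$ is possible |
| not summable | $\xi_t=\delta_{X_t}$ | there is no other choice |

The last line is our main result. It holds even for chains in which each observation, given all the others, is almost a fair coin.

Chains with summable variations go back to Doeblin and Fortet [8]. Their decompositions into finite-memory pieces, and the resulting regenerative constructions, are due to Lalley [13], Berbee [3], Kalikow [12] and Comets et al. [6]. Our existence proof combines such a decomposition with auxiliary variables in the manner of Edwards and Sokal [9]; see Pitt and Walker [15] for auxiliary variables in time series. For finite alphabets, the existence of some nondegenerate latent process is a short step from that work. What we add on this side is positive latent densities on noncompact spaces, without the minorization condition that GARCH violates.

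Summability is not the threshold for the familiar properties of these chains. Square summability already gives uniqueness (Johansson and Öberg [11]), and perfect simulation also extends to non-summable rates [6]. The closest negative result we know is that of Barbieri et al. [2], who found a continuous specification with no shift-invariant norm-summable interaction. We borrow from them the use of random words and of functions of the Hamming distance. Their theorem excludes a class of interactions, whereas we must exclude every stationary hidden process, however irregular. Approximate decompositions into product measures are studied by Austin [1]. We know of no earlier treatment of the exact problem (1) for these chains.

Section 2 fixes the terminology, and Section 3 states the results. Section 4 gives an example separating the first two lines of the table, and Section 5 treats ARCH and GARCH models. Appendix A collects the tools, and Appendix B contains the proofs.

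## 2. Formalism and first properties

Let $\mathcal X\subset\mathbb R$ be closed, and let $X=(X_t:t\in\mathbb Z)$ be a stationary $\mathcal X$-valued sequence. A *latent process* for $X$ is a stationary sequence $(\xi_t)$ of random probability measures, defined on an extension of the probability space, for which (1) holds. The pair $(\xi_t,X_{\lfloor\tau\rfloor})$ is then a cyclic-independent conjugate process satisfying Assumption S of [10]. Conversely, any such process, sampled once per cycle and extended to negative times, gives a sequence with a latent process. The law of $X_0$ is always $\mathbb E\xi_0$.

We call a latent process

- *degenerate* if $\xi_0=\delta_{X_0}$ almost surely;
- *full* if $\xi_0$ and $\mathbb E\xi_0$ are almost surely mutually absolutely continuous;
- *uniform* if $\xi_0\ge\epsilon\,\mathbb E\xi_0$ almost surely, for some constant $\epsilon>0$;
- *of finite rank* if $\xi_0$ almost surely lies in a fixed finite-dimensional space of signed measures. This is the case $d<\infty$ of [10].

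Now fix a $\sigma$-finite measure $\lambda$ on $\mathcal X$. A *kernel* is a strictly positive measurable function $g(x)=g(x_0\mid x_{-1},x_{-2},\dots)$ which is a probability density in $x_0$ with respect to $\lambda$. It has *memory $k$* if it depends only on $x_{-k},\dots,x_0$. Continuity refers to the product topology. A *chain* with kernel $g$ is a stationary sequence in which $g(\cdot\mid X_{t-1},X_{t-2},\dots)$ is the conditional density of $X_t$ given the past. The *variations* of $g$ are

$$\operatorname{var}_n(g):=\sup\{\log g(x)-\log g(y):\ x_j=y_j\text{ for }-n\le j\le0\},\qquad n\ge0 .$$

For $j\ge1$, we let $\operatorname{osc}_j(g)$ be the supremum of $|g(x)-g(y)|$ over pairs differing only in coordinate $-j$. A *rate* is a nonincreasing sequence $(v_n:n\ge0)$ of positive numbers.

## 3. Existence of latent processes

### 3.1. Summable variations

Our construction needs only the following hypothesis on a chain $X$ with kernel $g$.

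**Assumption M.** *For some $k_0\ge0$ there are continuous kernels $g_k$ of memory $k$, for $k\ge k_0$, and continuous functions $\phi_k:\mathcal X\to(0,1]$, for $k>k_0$, such that $g_k\to g$ at almost every realization of $X$, and*

$$g_k(x)\ge\phi_k(x_{-k})\,g_{k-1}(x)\ \text{ for all }x,\qquad \sum_{k>k_0}k\,\mathbb E|\log\phi_k(X_0)|<\infty .$$

**Theorem 1.** *A chain satisfying Assumption M has a full latent process, which is ergodic if the chain is. Assumption M holds whenever $g$ is continuous and $\sum_{n\ge n_0}\operatorname{var}_n(g)<\infty$ for some $n_0$.*

In particular, the theorem covers every stationary Markov chain with a positive continuous transition density.

### 3.2. Non-summable variations

For the converse take $\mathcal X=\{-1,1\}^J$, where $J=\{1\}$ or $J=\mathbb N$, and let $\lambda$ be the fair coin-tossing measure. We regard $\mathcal X$ as a two-point set or a Cantor set in $\mathbb R$.

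**Theorem 2.** *Let $(v_n)$ be a rate with $\sum v_n=\infty$. On either of these spaces there is a continuous kernel $g$ such that*

(i) *$|g-1|\le v_0/2$;*

(ii) *$\sum_{j>n}\operatorname{osc}_j(g)\le v_n/2$ and $\operatorname{var}_n(g)\le v_n$, for all $n\ge0$;*

(iii) *chains with kernel $g$ exist, and every latent process of such a chain is degenerate.*

*Remark.* These chains are very weakly dependent. The proof first reduces to $v_n\le 1/(4n+4)$, and $v_0$ may be as small as we please. By (i) and (ii), altering $x_0$ changes $\prod_{t=0}^Tg(x_t\mid x_{t-1},\dots)$ by a factor of at most $e^{2v_0}$, for every $T$. Hence the density of $X_0$ given all other observations, past and future, lies between $e^{-2v_0}$ and $e^{2v_0}$. In the binary case, $\sum_m\prod_{n\le m}(1-v_n)=\infty$, so the chain is unique and can be perfectly simulated [6, Theorem 4.3 and Corollary 4.12]. In the Cantor case, a measure isomorphism replaces $\lambda$ by any nonatomic law, such as the standard normal, and preserves everything except continuity.

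The idea of the proof is as follows. A nondegenerate latent process for a binary sequence expresses its law as a mixture of uniform laws on subcubes, with a positive density of free coordinates on an event of positive probability. A random set of words meets all high-dimensional subcubes in nearly the same proportion, so no such mixture can avoid it. On the other hand, a small perturbation of memory $2^k$ can make the chain visit that set slightly less often. These small deficits multiply across scales, and the product tends to zero when $\sum_k2^kv_{2^k}$ diverges.

### 3.3. Uniform noise and finite rank

**Theorem 3.** (i) *Suppose $\operatorname{var}_n(g)\le C\theta^n$ for all $n\ge0$, where $0<\theta<1$. Let $X$ be a chain with kernel $g$ and marginal law $\pi$. Then there are $\epsilon>0$ and a stationary sequence $(Y_t)$ such that $\xi_t=(1-\epsilon)\delta_{Y_t}+\epsilon\pi$ is a latent process for $X$.*

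(ii) *If a rate $(v_n)$ is not $O(\theta^n)$ for any $\theta<1$, then some binary chain, whose kernel is continuous and has summable variations bounded by $v_n$, has no uniform latent process.*

Theorems 1–3 give the classification announced in the introduction.

**Corollary 1.** *Given a rate $(v_n)$, consider all chains with nonconstant $X_0$ and a continuous kernel satisfying $\operatorname{var}_n(g)\le v_n$. The following are equivalent: all of them have a nondegenerate latent process; all of them have a full latent process; $\sum v_n<\infty$. All of them have a uniform latent process if and only if $(v_n)$ decays exponentially.*

This is a classification of rates. We do not claim that summability is necessary for an individual chain.

The inference in [10] is aimed at latent processes of finite rank. In the exponential regime, their existence can be read off from the observable law. Let $\mathcal V\subset L^2(\pi)$ be the space of functions $x\mapsto\mathbb E[H\mid X_0=x]$, where $H$ ranges over the bounded functions of $(X_t:t\ne0)$.

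**Corollary 2.** *In the setting of Theorem 3(i), the chain has a latent process of finite rank if and only if $\dim\mathcal V<\infty$. That process can then be taken full and uniform.*

## 4. An example

The following chain proves Theorem 3(ii). Let $(v_n)$ be as stated there. Choose integers $n_1<n_2<\cdots$ with $n_k\ge k^2$ and $v_{n_k}^{1/n_k}\to1$, and put $\epsilon_k=2^{-k-2}\min(1,v_{n_k})/n_k$. Then $\epsilon_k^{1/n_k}\to1$. On $\{-1,1\}$, with $\lambda$ uniform, let

$$g(x)=1+x_0\sum_{k\ge1}\epsilon_k\,x_{-1}x_{-2}\cdots x_{-n_k}.$$

With probability $\epsilon_k$ the new observation is the product of the previous $n_k$, and with the remaining probability it is a fair sign. We have $|g-1|\le1/4$ and

$$\operatorname{var}_n(g)\le\tfrac83\sum_{k:\,n_k>n}\epsilon_k\le v_n .$$

The variations are summable because $\sum n_k\epsilon_k<\infty$. So Theorem 1 provides a full latent process.

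Write $X_A=\prod_{t\in A}X_t$ for finite $A$. If $t=\max A$, conditioning on the past gives

$$\mathbb EX_A=\sum_k\epsilon_k\,\mathbb EX_{(A\setminus\{t\})\triangle\{t-n_k,\dots,t-1\}}.\tag{2}$$

When the sequence is started from a past consisting of ones, induction on $t$ shows that all these moments are nonnegative. By the averaging procedure of Appendix A, there is a stationary chain with the same property. For that chain, (2) yields $\mathbb E[X_0X_1\cdots X_{n_k}]\ge\epsilon_k$.

Suppose it had a latent process with $\xi_t\ge\epsilon\,\mathbb E\xi_0$. Both signs have marginal probability at least $3/8$, so the mean of $\xi_t$ would be at most $1-3\epsilon/4$ in absolute value. Then (1) would give $\epsilon_k\le(1-3\epsilon/4)^{n_k}$, contradicting $\epsilon_k^{1/n_k}\to1$.

## 5. Application to volatility models

Consider a stationary solution of

$$X_t=\sigma_t\eta_t,\qquad\sigma_t^2=b_0+\sum_{k\ge1}b_kX_{t-k}^2,\tag{3}$$

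where $b_0>0$, $b_k\ge0$, and $\eta_t$ is independent of $(X_s:s<t)$. Assume that $\eta_t$ has a positive continuous density $f$ which is unimodal about $0$, as Gaussian and Student densities are. A large value in the remote past can change $\sigma_t$ by any amount, so the variations are typically infinite. Assumption M still applies.

**Corollary 3.** *If $\sum_k k\,\mathbb E\log(1+b_kX_0^2/b_0)<\infty$, then $X$ has a latent process in which every $\xi_t$ is equivalent to Lebesgue measure. The condition holds in each of the following cases:*

(i) *$\sum kb_k<\infty$ and $\mathbb EX_0^2<\infty$;*

(ii) *$(b_k)$ decays exponentially and $\mathbb E|X_0|^s<\infty$ for some $s>0$.*

A strictly stationary GARCH$(p,q)$ process with finite-variance innovations has a representation (3) with exponentially decaying coefficients, and has a finite moment of some positive order (Berkes et al. [4]). For $f$ as above, it therefore has exactly the law of a cyclic-independent conjugate process with positive latent densities, sampled once per cycle. The latent densities are not the GARCH predictive densities, and we do not claim that they form a scale family.

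## Appendix A. Some tools

Suppose $\mathcal X$ is compact, $\lambda$ is finite and $g$ is continuous. Generate a sequence from any fixed past, and take Cesàro averages of its shifted laws. Every weak limit point is the law of a chain with kernel $g$. This is the usual Krylov–Bogolyubov argument.

We also use the bounded differences inequality (McDiarmid [14]). Let $F$ be a function of finitely many independent variables, and suppose that changing the variable indexed by $w$ changes $F$ by at most $c_w$. Then

$$\mathbb P(F-\mathbb EF\ge u)\le\exp\Big(-2u^2\Big/\sum\nolimits_w c_w^2\Big),\qquad u>0.\tag{A.1}$$

**Lemma 1.** *Every continuous $a:\mathcal X^r\to(0,\infty)$ is a countable sum of products $f_1(x_1)\cdots f_r(x_r)$ of strictly positive continuous functions.*

*Proof.* It suffices to find, for each compact $K\subset\mathcal X^r$, a finite sum $s$ of such products with $s<a$ everywhere and $s\ge a/2$ on $K$. One then applies this to the successive remainders, along compact sets increasing to $\mathcal X^r$.

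Take a partition of unity on $\mathbb R$ by tent functions, and form the product partition on $\mathcal X^r$. Keep the finitely many products that do not vanish on $K$. Weight each by $3/4$ of the minimum of $a$ on its support, and let $s_0$ be the sum. Then $s_0\le3a/4$ everywhere, and $s_0\ge a/2$ on $K$ if the mesh is small.

Choose a continuous $\psi:\mathcal X\to(0,1]$ with $\psi(z)\le\min\{a(y):\max_j|y_j|\le|z|\}$. Then $\prod_j\psi(x_j)\le a(x)$. Each tent $\tau$ in use is bounded by a multiple of $\psi$. Replacing every $\tau$ by $\tau+\eta\psi$, with $0<\eta\le1$, therefore increases $s_0$ by at most a constant times $\eta\prod_j\psi(x_j)$. A small $\eta$ gives the required $s$. ∎

## Appendix B. Proofs

We write $X_{\le t}$ for $(X_t,X_{t-1},\dots)$.

### Proof of Theorem 1

Suppose Assumption M holds. Multiplying $\phi_k$ by $\exp(-2^{-k})$, we may assume that

$$a_{k_0}:=g_{k_0},\qquad a_k(x):=g_k(x)-\phi_k(x_{-k})g_{k-1}(x)\quad(k>k_0)$$

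are strictly positive. Put $\Phi_k(x)=\prod_{j>k}\phi_j(x_{-j})$. Telescoping gives $\sum_{l=k_0}^ka_l\Phi_l=g_k\Phi_k$, and at almost every realization this tends to $g$.

By Lemma 1, $a_k(x)=\sum_i\prod_{j=0}^kf_{k,i,j}(x_{-j})$ with positive factors. For a label $\theta=(k,i)$, set $f_{\theta,j}=f_{k,i,j}$ if $j\le k$, and $f_{\theta,j}=\phi_j$ if $j>k$. At almost every realization,

$$g=\sum_\theta G_\theta,\qquad G_\theta(x):=\prod_{j\ge0}f_{\theta,j}(x_{-j}).$$

Using an i.i.d. uniform sequence independent of $X$, draw labels $\Theta_t$, conditionally independent given $X$, with

$$\mathbb P[\Theta_t=\theta\mid X]=G_\theta(X_{\le t})/g(X_{\le t}).$$

The sequence $(X_t,\Theta_t)$ is stationary, and it is ergodic if $X$ is.

Let $K_t$ be the first entry of $\Theta_t$. Since $g_k$ integrates to one in $x_0$, and $\Phi_k$ does not involve $x_0$,

$$\mathbb P(K_0>k)=1-\mathbb E\,\Phi_k(X_{\le0})\le\sum_{j>k}\mathbb E|\log\phi_j(X_0)|.$$

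This is summable in $k$. By the Borel–Cantelli lemma, for each $s$ we have almost surely

$$f_{\Theta_{s+j},j}=\phi_j\quad\text{for all large }j.\tag{B.1}$$

Fix $s\le T$. Given $(X_t,\Theta_t)_{t<s}$, the variables $(X_t,\Theta_t)_{s\le t\le T}$ have joint density $\prod_{t=s}^TG_{\theta_t}(x_{\le t})$. The variable $x_s$ enters this product through a separate factor. Thus, given $(\Theta_t)_{t\le T}$ and $(X_t)_{t\le T,\,t\ne s}$, the variable $X_s$ has density proportional to

$$p_{s,T}(x)=\prod_{j=0}^{T-s}f_{\Theta_{s+j},j}(x).$$

In particular, $p_{s,T}$ is almost surely integrable.

By (B.1), $p_{s,T}$ eventually decreases in $T$ to a limit $p_s$. This limit is positive wherever $\sum_j|\log\phi_j(x)|<\infty$. That holds for $\lambda$-almost every $x$, because $g>0$ makes the law of $X_0$ equivalent to $\lambda$. By dominated convergence and martingale convergence,

$$\xi_s(dx):=\frac{p_s(x)\,\lambda(dx)}{\int p_s\,d\lambda}$$

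is the law of $X_s$ given all the labels and all the other observations.

The measure $\xi_s$ depends on the labels alone. Induction on $n$ therefore gives (1) conditionally on the labels, and hence conditionally on $\Xi$. As $\xi_s$ is a fixed function of $(\Theta_s,\Theta_{s+1},\dots)$, it inherits stationarity and ergodicity. It is full because $p_s>0$ almost everywhere.

For the last assertion, fix $e\in\mathcal X$ and put $g^{[n]}(x)=g(x_0\mid x_{-1},\dots,x_{-n},e,e,\dots)$. Let $k_0\ge n_0$ be a power of two, and set $g_k=g^{[2^r]}$ for $2^r\le k<2^{r+1}$. Take $\phi_k\equiv\exp(-\operatorname{var}_{k/2}(g))$ if $k$ is a power of two, and $\phi_k\equiv1$ otherwise. Then $g_k\to g$ and $g_k\ge\phi_kg_{k-1}$. The series in Assumption M converges by Cauchy condensation. ∎

### Proof of Theorem 2

We first treat a single scale. A *subcube* of $\{-1,1\}^L$ is obtained by fixing some coordinates, and its *dimension* is the number left free.

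**Lemma 2.** *For $0<\delta\le1/3$ and $D\ge2$, there are $\rho\in(0,1/2)$ and $N_0\ge2$ with the following property. Let $N\ge N_0$ be even, and put $M=\lceil\rho N\rceil$ and $L=N+M$. On a set of $D$ symbols with the uniform measure, let $\chi$ be a $\{-1,1\}$-valued function of mean zero, and let $g'$ be a kernel of memory $N$ with $|g'-1|\le1/4$. Then there are functions $h:\{-1,1\}^N\to[-1,1]$ and $Z:\{-1,1\}^L\to[0,\infty)$ such that*

(a) *flipping one coordinate changes $h$ by at most $2/M$;*

(b) *the average of $Z$ over any subcube of dimension at least $\delta N$ is at least $1$;*

(c) *if $0\le\epsilon\le1/N$, and $X_1,\dots,X_L$ are generated from any past by the kernel*

$$g''(x)=g'(x)+\epsilon\,\chi(x_0)\,h\big(\chi(x_{-N}),\dots,\chi(x_{-1})\big),$$

*then $\mathbb EZ(\chi(X_1),\dots,\chi(X_L))\le\exp(-\rho\epsilon N/2+1/N)$.*

*Proof.* Put $\beta=2^{-\delta N/10}$. Let $V$ be the size of a Hamming ball of radius $M$ in $\{-1,1\}^N$, and let $\Gamma=LM2^MV$. Choose $\rho$ so small that $\Gamma\le\beta^{-1/2}$ for all large $N$.

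Write $Y_t=\chi(X_t)$, $Y=(Y_1,\dots,Y_L)$ and $U_t=(Y_{t-N},\dots,Y_{t-1})$. Let $\mathbb P'$ be the law generated by $g'$ from a given past. Only the last $N$ symbols of the past matter, so there are $D^N$ cases. Under $\mathbb P'$, each $Y_t$ takes either value with conditional probability at most $5/8$. An event that prescribes at least $N/2$ of $Y_1,\dots,Y_L$, each as a function of earlier symbols, therefore has probability at most

$$(5/8)^{N/2}\le2^{-N/3}\le\beta^{10}.\tag{B.2}$$

*Step 1: near occurrences of words.* For $w\in\{-1,1\}^L$ and $N<s\le L$, put $w^{[s]}=(w_{s-N},\dots,w_{s-1})$. For $N/2<t\le L$, say that $w$ is *seen at $(s,t)$* if the Hamming distance $\operatorname{dist}(U_t,w^{[s]})$ is less than $M$. Say that $w$ is *seen* if this happens for some pair. The word $Y$ is always seen at the pairs $(s,s)$. We record three facts.

1. Each realization sees at most $\Gamma$ words. There are at most $LM$ pairs, then at most $V$ choices of $w^{[s]}$, and $2^M$ choices of the other letters.
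2. A fixed word is seen with probability at most $\Gamma\beta^{10}$. This follows from (B.2), because $U_t$ contains at least $N/2$ letters of $Y$ when $t>N/2$.
3. The probability that $Y$ is seen at some $(s,t)$ with $s\ne t$ is at most $\Gamma\beta^{10}$. To check this, fix $s$, $t$ and the set of positions where $U_s$ and $U_t$ differ. The later window lies inside $Y$, and each of its $N$ letters is prescribed by an earlier letter. So (B.2) applies.

*Step 2: a random set of words.* Put each word into a set $B$ independently with probability $\beta$.

Let $\mathcal P$ consist of the uniform laws on subcubes of dimension at least $\delta N$, together with the conditional laws of $Y$ under $\mathbb P'$ given $X_1,\dots,X_{N/2}$, for all pasts. This family has at most $3^L+D^{2N}$ members, and all their atoms are at most $\beta^{10}$. By (A.1), each of the inequalities

$$|p(B)-\beta|\le\beta^2,\qquad p\in\mathcal P,\tag{B.3}$$

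fails with probability at most $2\exp(-2\beta^{-6})$.

Next fix a past, and let

$$F(B)=\mathbb P'(Y\in B,\text{ and some word of }B\setminus\{Y\}\text{ is seen}).$$

By fact 1, the mean of $F$ is at most $\Gamma\beta^2\le\beta^{3/2}$. Changing the membership of $w$ changes $F$ by at most $c_w=\mathbb P'(w\text{ is seen})$. Facts 1 and 2 give $\sum c_w\le\Gamma$ and $c_w\le\Gamma\beta^{10}$, so $\sum c_w^2\le\beta^9$. By (A.1), the inequality

$$F(B)\le2\beta^{3/2}\tag{B.4}$$

fails with probability at most $\exp(-2\beta^{-6})$.

The number of conditions is exponential in $N$, while the failure probabilities are doubly exponentially small. For $N$ large, depending only on $\delta$ and $D$, we may thus fix a set $B$ satisfying (B.3) and (B.4) in every case.

*Step 3: the functions.* For $a=\pm1$, let

$$\Pi_a=\{w^{[s]}:w\in B,\ N<s\le L,\ w_s=a\},\qquad\tau_a(u)=\max\{0,\,1-\operatorname{dist}(u,\Pi_a)/M\},$$

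with $\tau_a=0$ if $\Pi_a$ is empty. Put $h=\tau_{-1}-\tau_1$ and $Z=\mathbb I_B/(\beta-\beta^2)$. Then (a) is clear, and (b) follows from (B.3).

Let $C$ be the event that $Y\in B$, no other word of $B$ is seen, and $Y$ is seen only at the pairs $(s,s)$. By (B.4) and fact 3,

$$\mathbb P'(\{Y\in B\}\setminus C)\le3\beta^{3/2}.$$

On $C$ we have $h(U_t)=0$ for $N/2<t\le N$. For $N<t\le L$, on $C$ we have $\tau_{Y_t}(U_t)=1$ and $\tau_{-Y_t}(U_t)=0$, so that $Y_th(U_t)=-1$.

The likelihood ratio of $g''$ against $g'$ is

$$R=\prod_{t=1}^L\Big(1+\frac{\epsilon\,Y_th(U_t)}{g'(X_{\le t})}\Big)\le\exp(4\epsilon L/3)\le e^3 .$$

Let $R_1$ be the product of the first $N/2$ factors. It is a function of $X_{\le N/2}$ with $\mathbb P'$-mean one, so (B.3) gives $\mathbb E'[R_1\mathbb I_B(Y)]\le\beta+\beta^2$. On $C$,

$$R\le R_1(1-4\epsilon/5)^M\le R_1e^{-\rho\epsilon N/2}.$$

Consequently

$$\mathbb E'[R\,Z(Y)]\le\frac{e^{-\rho\epsilon N/2}(\beta+\beta^2)+3e^3\beta^{3/2}}{\beta-\beta^2}=e^{-\rho\epsilon N/2}\big(1+O(\beta^{1/2})\big),$$

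uniformly in $\epsilon\le1/N$. This gives (c) for large $N$. ∎

We now assemble the scales. Replace $v_n$ by $\min\{v_n,1/(4n+4)\}$, which is still non-summable by Cauchy condensation. Put $b_k=v_{2^k}-v_{2^{k+1}}$. Then $0\le b_k\le2^{-k}$, and

$$\sum_{k\le m}2^kb_k\ \ge\ \tfrac12\sum_{k\le m}2^kv_{2^k}-1\ \longrightarrow\ \infty.\tag{B.5}$$

*Construction of the kernel.* Let $\chi_c$, $c\in J$, be the coordinate maps of $\mathcal X$. Choose indices $c(i)\in J$ with $c(i)\le i$, so that each element of $J$ occurs infinitely often. For $i\ge1$, let $\rho_i$ and $N_{0,i}$ come from Lemma 2 with $\delta_i=1/(i+2)$ and $D=2^{\min(i,|J|)}$. Choose an integer $r_i\ge2$ with $2^{-r_i}\le\rho_i/24$.

The series in (B.5) diverges along some residue class modulo $r_i$. So we can pick finite sets of positive integers $\Lambda_1,\Lambda_2,\dots$, each lying to the right of the previous one, such that $\Lambda_i$ lies in one residue class modulo $r_i$, and

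$$2^{\min\Lambda_i}\ge N_{0,i},\qquad\rho_i^2\sum_{k\in\Lambda_i}2^kb_k\ge16\,i.\tag{B.6}$$

Put $\epsilon_k=\rho_ib_k/4$ for $k\in\Lambda_i$, and $\epsilon_k=0$ for all other $k$. Then $\epsilon_k\le2^{-k}$ and $\sum\epsilon_k\le v_0/8$.

Start from $g^{(0)}=1$. If $k$ belongs to no $\Lambda_i$, let $g^{(k)}=g^{(k-1)}$. If $k\in\Lambda_i$, apply Lemma 2 with

$$N=2^k,\qquad g'=g^{(k-1)},\qquad\chi=\chi_{c(i)},\qquad\epsilon=\epsilon_k .$$

This is allowed because $g^{(k-1)}$ has memory at most $2^k$, is within $1/4$ of $1$, and reads at most the first $i$ coordinates of each symbol. Let $g^{(k)}$ be the resulting kernel $g''$, and denote the accompanying objects by $Z_k$ and $L_k$.

The $g^{(k)}$ converge uniformly to a continuous kernel $g$ satisfying (i). By (a), the term added at stage $k$ has oscillations summing to at most $2\epsilon_k/\rho_i=b_k/2$, all at lags up to $2^k$. Hence

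$$\sum_{j>n}\operatorname{osc}_j(g)\le\sum_{k:\,2^k>n}b_k/2\le v_n/2 .$$

As $g$ is continuous and $g\ge3/4$, this also gives $\operatorname{var}_n(g)\le v_n$. Chains with kernel $g$ exist by Appendix A. Let $X$ be one.

*A statistic with small mean.* For $k\in\Lambda_i$, let $I_k=\{2^k+1,\dots,2^k+L_k\}$. These blocks are disjoint, since $L_k\le2^{k+1}$ and $r_i\ge2$. Define

$$T_i=\prod_{k\in\Lambda_i}Z_k\big(\chi_{c(i)}(X_t):t\in I_k\big).$$

Put $e_k=\sum_{l>k}\epsilon_l$, so that $g/g^{(k)}\le1+4e_k/3$. By (c), the conditional mean of the $k$-th factor given $X_{\le2^k}$ is at most

$$\exp\big(-\rho_i\epsilon_k2^k/2+2^{-k}+3\cdot2^ke_k\big).$$

Write $\Sigma_i=\sum_{k\in\Lambda_i}2^k\epsilon_k$ and $m=\max\Lambda_i$. Exchanging the order of summation gives

$$\sum_{k\in\Lambda_i}2^ke_k\le2^{1-r_i}\Sigma_i+2^{m+1}\sum_{l>m}2^{-l}\le\frac{\rho_i\Sigma_i}{12}+2 .$$

Conditioning successively on the blocks and using (B.6), we obtain

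$$\mathbb ET_i\le\exp(7-\rho_i\Sigma_i/4)\le e^{7-i}.\tag{B.7}$$

*Every latent process is degenerate.* Let $(\xi_t)$ be a latent process for $X$. Fix $c\in J$, and put $p_t=\xi_t(\chi_c=1)$. Given $\Xi$, draw independent symbols $S_t$ equal to $1$, $-1$ or $*$, with respective probabilities

$$(2p_t-1)^+,\qquad(1-2p_t)^+,\qquad2\min(p_t,1-p_t).$$

The sequence $S$ is stationary. Replacing its stars by independent fair signs yields, by (1), a sequence with the law of $(\chi_c(X_t))$. When $c(i)=c$, we may therefore compute $\mathbb ET_i$ from this sequence.

By Birkhoff's theorem, the proportion of stars in $\{2^k+1,\dots,2^{k+1}\}\subset I_k$ converges almost surely to a variable $\Delta$ with $\mathbb E\Delta=\mathbb P(S_0=*)$. Recall that $\delta_i\to0$. So on $\{\Delta>0\}$, for all large $i$, every block $I_k$ with $k\in\Lambda_i$ contains at least $\delta_i2^k$ stars.

Given $S$, the blocks are independent and uniform on subcubes. Hence (b) shows that, on $\{\Delta>0\}$, we have $\mathbb E[T_i\mid S]\ge1$ for all large $i$ with $c(i)=c$. Fatou's lemma and (B.7) now force $\mathbb P(\Delta>0)=0$.

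Thus $p_0\in\{0,1\}$ almost surely. This holds for every $c\in J$, so $\xi_0$ is a point mass, which by (1) is located at $X_0$. ∎

### Proof of Theorem 3

Part (ii) was proved in Section 4. For (i), the $\lambda$-density of $\pi$ is an average of $g$ over pasts, and so is within a factor $e^C$ of $g$. Dividing $g$ by this density leaves the variations unchanged. We may therefore assume $\lambda=\pi$ and $e^{-C}\le g\le e^C$.

For a function $f$ of a past $x=(x_{-1},x_{-2},\dots)$ and for $y\in\mathcal X$, put

$$\mathcal L_yf(x)=g(y\mid x)f(y,x),\qquad\mathcal Lf=\int\mathcal L_yf\,\pi(dy),\qquad\widetilde{\mathcal L}_y=\frac{\mathcal L_y-\epsilon\mathcal L}{1-\epsilon}.$$

We use the standard cones of transfer operator theory (Bowen [5]). Let $\mathcal C_K$ be the set of positive measurable $f$ such that $|\log f(x)-\log f(x')|\le K\theta^n$ whenever $x$ and $x'$ share their first $n\ge0$ entries. Take

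$$K=\frac{C+1}{1-\theta},\qquad Q=e^{2C+K},\qquad\epsilon=\frac1{4KQ}.$$

Let $f\in\mathcal C_K$. Since $C+K\theta=K-1$, both $\mathcal L_yf$ and $\mathcal Lf$ lie in $\mathcal C_{K-1}$. The ratio $r=\mathcal Lf/\mathcal L_yf$ is at most $Q$, so $|r(x)-r(x')|\le2KQ\theta^n$ for $x,x'$ as above. As $\epsilon r\le1/2$, it follows that $1-\epsilon r\in\mathcal C_1$. Hence

$$\widetilde{\mathcal L}_yf=(1-\epsilon)^{-1}(1-\epsilon r)\,\mathcal L_yf\in\mathcal C_K .$$

The $\pi^{\otimes n}$-density of $(X_1,\dots,X_n)$ is $p_n(y)=\mathbb E[(\mathcal L_{y_1}\cdots\mathcal L_{y_n}1)(X_{\le0})]$. On functions of one variable, let $Tu=(1-\epsilon)u+\epsilon\int u\,d\pi$. Its inverse is $T^{-1}u=(u-\epsilon\int u\,d\pi)/(1-\epsilon)$. Therefore

$$\widetilde p_n(y):=(T^{-1})^{\otimes n}p_n(y)=\mathbb E\big[(\widetilde{\mathcal L}_{y_1}\cdots\widetilde{\mathcal L}_{y_n}1)(X_{\le0})\big]>0 .$$

Because $T^{-1}$ preserves integrals, $\widetilde p_n$ is a probability density, and integrating out its first or last variable gives $\widetilde p_{n-1}$. These densities define a stationary sequence $(Y_t)$. Conditionally independent draws from $(1-\epsilon)\delta_{Y_t}+\epsilon\pi$ have joint densities $T^{\otimes n}\widetilde p_n=p_n$, as required. ∎

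### Proof of Corollary 1

Combine Theorems 1 and 2 for the first statement, and the two parts of Theorem 3 for the second. ∎

### Proof of Corollary 2

By (1), $\mathbb E[\mathbb I_B(X_0)H]=\mathbb E[\xi_0(B)H]$ for every bounded function $H$ of $(X_t:t\ne0)$. A latent process of finite rank therefore forces $\dim\mathcal V<\infty$.

Conversely, let $u_1,\dots,u_m$ be an orthonormal basis of $\mathcal V$. These functions are bounded, and $1\in\mathcal V$. Keep the notation of the proof of Theorem 3. Choose a finite partition into sets $A$ of positive measure, with conditional expectation $\Pi$, so fine that

$$\omega(y,x):=\sum_ju_j(y)\,(u_j-\Pi u_j)(x)$$

is essentially bounded by $\epsilon$ in absolute value. Put

$$\kappa(y,x)=(1-\epsilon)\Big(\sum_A\frac{\mathbb I_A(y)\mathbb I_A(x)}{\pi(A)}+\omega(y,x)\Big)+\epsilon .$$

This is a probability density in $x$, bounded below by $\epsilon^2$. The finite-rank operator $\mathcal Ku=\int u(y)\kappa(y,\cdot)\,\pi(dy)$ agrees with $T$ on $\mathcal V$. Since $T^{-1}\mathcal V=\mathcal V$, the operator $\mathcal KT^{-1}$ is the identity on $\mathcal V$.

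Integrating $p_n$ against a bounded function of all variables but one gives an element of $\mathcal V$. Hence $p_n\in\mathcal V^{\otimes n}$, and $\mathcal K^{\otimes n}\widetilde p_n=p_n$. So $\xi_t(dx)=\kappa(Y_t,x)\,\pi(dx)$ is a latent process for $X$. It is full, uniform and of finite rank. ∎

### Proof of Corollary 3

Put $h_k=b_0+\sum_{j=1}^kb_jx_{-j}^2$ and $g_k(x)=h_k^{-1/2}f(x_0h_k^{-1/2})$. These kernels converge almost surely to the conditional density in (3). Since $h_k\ge h_{k-1}$, unimodality gives

$$g_k/g_{k-1}\ge(h_{k-1}/h_k)^{1/2}\ge(1+b_kx_{-k}^2/b_0)^{-1/2}=:\phi_k(x_{-k}).$$

Thus Assumption M holds, and Theorem 1 applies with $\lambda$ equal to Lebesgue measure. Case (i) follows from $\log(1+u)\le u$. In case (ii) we may take $s\le2$, and use $\log(1+u)\le(2/s)\,u^{s/2}$. ∎
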